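# Discrimination-Free Insurance Pricing with a Continuous Privatized Attribute: Minimax Rates and the Value of a Second Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrimination-free premium averages the expected claim over a sensitive attribute. We determine how accurately it can be estimated when that attribute is continuous and is disclosed only under $\epsilon$-local differential privacy, $\epsilon\le1$. Rating factors and claims are public. We assume $p$ rating factors, a $q$-dimensional attribute, bounded claims, and an $s$-Hölder claim surface. The joint density of rating factors and attribute lies between two positive constants and need not be smooth. The smoothness parameters and the two constants are known.

Write $N=n\epsilon^2$ for a portfolio of size $n$. If all reports are collected in one round, the minimax $L^2$ error has order $N^{-s/(2s+p+q)}$ for $s>q/2$. For $s>q$, two rounds attain $N^{-s/(2s+p)}$, which is optimal and does not involve the dimension of the attribute. Below the respective thresholds, both errors have the form $N^{-s/(p+2q)}\exp\{-(c+o(1))\sqrt{\log N}\}$, and we compute $c$ in each case. At the thresholds we determine only the exponent. The interactive lower bounds allow policyholders to be questioned repeatedly.

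*Keywords: Insurance pricing; Discrimination-free premium; Local differential privacy; Interactive mechanisms; Minimax rates*

## 1 Introduction

An insurer that wants to remove the influence of a protected attribute from its tariff needs data on that attribute. Without such data, correlated rating factors can stand in for it undetected. Zhang, Liu and Shi (2025) address this difficulty with a trusted third party (TTP) that holds one randomized response per policyholder. The TTP corrects the training loss for the noise, fits a model for each group, and averages the models into a discrimination-free premium.

Their construction needs a finite set of groups, and its guarantee deteriorates as groups are added. Attributes such as age, income or a genetic score are continuous. Coarse bands leave proxy effects within each band, while narrow bands are overwhelmed by the privacy noise. It is therefore unclear what accuracy is possible. It is also unclear whether collecting all reports before any model is fitted is the right design.

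This paper answers both questions for bounded claims, an $s$-Hölder claim surface, and an arbitrary design density with values in $[a,b]$, where $0<a<1<b$. With $N=n\epsilon^2$, put

$$
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad
\mathfrak r(\theta)=N^{-\frac{s}{p+2q}}\exp\Big\{-\frac{2}{p+2q}\sqrt{s\,\theta\,\log(1/\rho)\,\log N}\Big\}. \tag{1}
$$

The minimax errors are as follows. Pure powers are exact up to constants, and entries $\mathfrak r(\cdot)$ up to a factor $e^{o(\sqrt{\log N})}$.

| Smoothness | One round | Interactive |
|---|---|---|
| $s>q$ | $N^{-s/(2s+p+q)}$ | $N^{-s/(2s+p)}$ |
| $q/2<s<q$ | $N^{-s/(2s+p+q)}$ | $\mathfrak r(2q-2s)$ |
| $s<q/2$ | $\mathfrak r(q-2s)$ | $\mathfrak r(q)$ |

The paper makes three contributions. First, when $s>q$ and $\epsilon$ is fixed, two rounds achieve the same order of accuracy as access to the true attributes. Second, when $s>q/2$, every one-round scheme is slower than the best interactive one by a power of $N$, whatever its mechanism, loss or hypothesis class. Third, for rough claim surfaces we identify the exponent and the leading subpolynomial correction, including its dependence on the overlap ratio $b/a$.

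Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the methods and results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Fairness in Insurance Pricing

The discrimination-free price is due to Lindholm, Richman, Tsanakas and Wüthrich (2022), with a related proposal by Pope and Sydnor (2011). Zhang, Liu and Shi (2025) estimate it from a finite privatized attribute, building on Mozannar, Ohannessian and Srebro (2020). They give risk bounds for randomized response. Here the attribute is continuous and the mechanism is optimized together with the estimator.

### 2.2 Partial Means and Higher-Order Estimation

The price is a partial mean (Newey, 1994), also known as a dose-response curve. Our two-round estimator has the usual doubly robust form, and its weights solve calibration equations in the sense of Deville and Särndal (1992). Unbiased estimation of polynomial expansions of inverse Gram matrices comes from higher-order influence functions (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008).

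Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Zeng, Balakrishnan, Han and Kennedy (2024) use moment matching for non-private adjustment over many discrete categories. We also recall non-private work of Aronow, Lopatto and coauthors on rough random designs, in which multiscale polynomial methods produce a factor $e^{-c\sqrt{\log n}}$. We have not been able to check that reference, and we claim no priority for this shape of correction or the mechanism behind it.

### 2.3 Estimation Under Local Privacy

Duchi, Jordan and Wainwright (2018) developed minimax theory for local privacy. Butucea, Rohde and Steinberger (2023) showed that a second round improves estimation of a quadratic density functional. Kormos and van der Vaart (2026) give doubly robust inference for scalar parameters with privatized covariates. Their mechanism is fixed, and for continuous covariates it satisfies total-variation privacy.

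Issartel (2026) proves moment-matching lower bounds for discrete functionals under non-interactive and sequentially interactive privacy. Fully interactive protocols can be more powerful than sequential ones (Joseph, Mao, Neel and Roth, 2019). Our lower bounds cover them by working directly with the likelihood of the transcript. We know of no earlier matching bounds for a partial mean with a locally private continuous covariate.

## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

Let $(X_i,D_i,Y_i)$, $i\le n$, be i.i.d. The rating factors are $X\in[0,1]^p$, the sensitive attribute is $D\in[0,1]^q$, and the claim is $Y\in[0,1]$, with $p,q\ge1$. Let $\pi$ be the unknown marginal density of $D$.

**Definition 3.1.** The best-estimate price and the discrimination-free price are

$$
\mu(x,d)=\mathbb E[Y\mid X=x,D=d],\qquad h^*(x)=\int\mu(x,d)\,\pi(d)\,\mathrm dd .
$$

**Assumption A (Overlap).** The pair $(X,D)$ has a density $f$ with $a\le f\le b$, where $0<a<1<b$.

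**Assumption B (Smoothness).** The partial derivatives of $\mu$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$, where $s,L>0$.

Let $\mathcal P$ be the set of distributions satisfying both assumptions. Within the bounds $a$ and $b$, the dependence between $X$ and $D$ is arbitrary.

### 3.2 Data Setting with Privatized Sensitive Attributes

All pairs $(X_i,Y_i)$ and any shared randomness are public. The TTP exchanges messages with policyholders and records a transcript $z$. Given the public information and the attributes, $z$ has density $\prod_iQ_i(z\mid D_i)$, where $Q_i$ is the product of the conditional densities of the messages sent by policyholder $i$.

**Definition 3.2.** A protocol is $\epsilon$-locally private if $Q_i(z\mid d)\le e^\epsilon Q_i(z\mid d')$ for all $i,z,d,d'$ and all values of the public information. It has *one round* if $z=(z_1,\dots,z_n)$ and $Q_i$ is a probability density in $z_i$ alone. A query is *oblivious* if its channel is fixed before any data are seen.

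One-round channels may depend on all the public information. The scheme of Zhang, Liu and Shi is one-round and oblivious.

### 3.3 Inference Problem

For $0<\epsilon\le1$, define

$$
\mathcal R=\inf_{\text{protocol}}\ \inf_{\hat h}\ \sup_{\mathbb P\in\mathcal P}\big(\mathbb E\|\hat h-h^*\|_{L^2[0,1]^p}^2\big)^{1/2}.
$$

We write $\mathcal R_{\rm one}$ when only one-round protocols are allowed and $\mathcal R_{\rm int}$ when all protocols are allowed. Limits are taken as $N=n\epsilon^2\to\infty$, uniformly in $\epsilon$.

Set $\ell=\log N$ and $\Lambda=\log(1/\rho)$. Constants $c,C$ may depend on $p,q,s,L,a,b$ and on any other constants that have been fixed. We write $\mathcal R\approx\mathfrak r$ when $\log(\mathcal R/\mathfrak r)=o(\sqrt\ell)$.

## 4 Discrimination-free Pricing with a Continuous Attribute

### 4.1 Balancing Weights from Privatized Reports

A *window* is a dyadic cube $I\subset[0,1]^p$ of side $\delta$. Divide $[0,1]^q$ into $k\le\min(N,\delta^{-q})$ equal dyadic cubes $J$. Let $\mathcal V_k$ consist of the functions that, on each *cell* $I\times J$, are polynomials of degree at most $s$ in each variable. Define $\mathcal V_k^+\supset\mathcal V_k$ in the same way after halving every side of every cell.

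For a known bounded function $\varphi$ on $I$, put

$$
\langle g,w\rangle=\delta^{-p}\!\int_{I\times[0,1]^q}\!gwf,\qquad
T(g)=\delta^{-p}\!\int_{I\times[0,1]^q}\!\varphi(x)g(x,d)\pi(d).
$$

Let $\Pi_k$ and $\Pi_k^+$ be the orthogonal projections onto the two spaces for this inner product. As $\varphi$ runs through a fixed finite basis, the numbers $T(g)$ are the coefficients of $x\mapsto\int g(x,d)\pi(d)\,\mathrm dd$ on $I$. It is therefore enough to treat one $\varphi$, provided all windows are handled in parallel.

For either space, let $\phi_J$ be a basis on the cell that is orthonormal for the uniform distribution. We obtain it by rescaling one fixed basis. With $\operatorname{avg}$ denoting the average over the cell, define

$$
G_J=\operatorname{avg}(\phi_J\phi_J^\top f),\qquad B_J(w)=\operatorname{avg}(\phi_Jwf),\qquad \tau_J=\operatorname{avg}(\phi_J\varphi\pi).
$$

For $g=\sum_Jg_J^\top\phi_J$ we have

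$$
\langle g,w\rangle=\frac1k\sum_Jg_J^\top B_J(w),\qquad T(g)=\frac1k\sum_Jg_J^\top\tau_J,\qquad \|g\|_2^2:=\frac1k\sum_J|g_J|^2 .
$$

The spectrum of $G_J$ lies in $[a,b]$, so the projections are bounded in supremum norm. Taylor's theorem then gives

$$
\|\mu-\Pi_k\mu\|_\infty\le Ck^{-s/q}. \tag{2}
$$

Split the portfolio into $\kappa\le n\delta^p$ equal batches. Each policyholder will answer at most one query. The noise level in a cell is

$$
\sigma^2=\sigma_k^2=\frac{\kappa k^2}{N\delta^p}.
$$

**Lemma 4.1 (Queries).** *For a known function $g(x,y,d)$ with $|g|\le1$, one batch gives estimates of*

$$
k\delta^{-p}\,\mathbb E\big[g\,\mathbf 1\{(X,D)\in I\times J\}\big]
$$

*for all cells. Within each window, the error vector $e$ has mean zero, covariance at most $C\sigma^2\mathrm{Id}$, and $\|e_J\|_{L^m}\le Cm\sigma$ for $m\ge2$.*

*The query is oblivious if $g=g_1(x,y)g_2(d)$ with $g_2$ fixed in advance and both factors bounded. The same bounds hold for oblivious estimates of $k\,\mathbb E[g_2(D)\mathbf 1\{D\in J\}]$.*

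Thus $G_J$, $B_J(\mu)$ and $\tau_J$ require a bounded number of oblivious queries. For a known $w$, a bounded number of queries gives $B_J(w)$, with errors multiplied by $\|w\|_\infty$.

**Lemma 4.2 (Calibration).** *Fix $\eta>0$ and suppose $\sigma\le N^{-\eta}$. Let $w$ be known, let $W=\max(1,\|w\|_\infty)$, and let $T'$ be either $T$ or $0$. A bounded number of batches and rounds produces $w'\in w+\mathcal V_k$ with $\mathbb E\|w'\|_\infty^2\le CW^2$ and*

$$
\mathbb E\big(\langle g,w'\rangle-T'(g)\big)^2\le CW^2\|g\|_2^2\,\sigma^2/k\qquad\text{for each fixed }g\in\mathcal V_k .
$$

*If $w=0$, one oblivious round suffices.*

The next lemma also applies when $\sigma>1$, so that the noise in a cell exceeds the quantity being measured.

**Lemma 4.3 (Polynomial weights).** *Let $k=\delta^{-q}$ and let $0\le r\le C\ell$ be an integer. There is $w\in\mathcal V_k^+$, depending on $f$ and orthogonal to $\mathcal V_k$, such that*

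$$
\big|\langle\mu,w\rangle-T(\Pi_k^+\mu-\Pi_k\mu)\big|\le C(r+1)^C\rho^r\delta^s .
$$

*From $O(r+1)$ oblivious batches one obtains an unbiased estimate $\hat w\in\mathcal V_k^+$ of $w$. For large $N$ and every fixed bounded $g$, it satisfies*

$$
\mathbb E\|\hat w\|_\infty^2\le C\Omega^2,\qquad
\operatorname{Var}\langle g,\hat w\rangle\le C\ell^8\Omega^2\|g\|_\infty^2\frac{\sigma^2}{k},\qquad
\Omega=\sum_{j=0}^{r+C_0}(\sigma\ell^4)^j,
$$

*where $C_0$ is a constant.*

### 4.2 Limits on What a Protocol Reveals

All our lower bounds use one family of portfolios. In this family, the price depends on a correlation between claims and a degree-$r$ polynomial of the design density.

**Lemma 4.4 (Lower bounds).** *Let $1/\delta$ be an integer, $k=\delta^{-q}$ and $\lambda=4N\delta^{p+2q}$. Suppose that $N^c\le k\le N$, that $N\delta^p\ge N^c$, and that $0\le r\le C\sqrt\ell$ is an integer. There are constants $C_1,c'>0$ such that, for large $N$, every estimator has worst-case risk at least $c'\delta^s\rho^r/(r+1)$ in each of these cases:*

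1. *the protocol is arbitrary and $C_1^{r+1}\delta^{2s}k^2\lambda^{r+1}\le1$;*
2. *the protocol has one round, $r\ge1$, and $C_1^r\delta^{2s}k\lambda^r\le1$;*
3. *the protocol is arbitrary, $r\ge1$, $1/N\le\lambda^r\le1$, and $C_1^r\ell^6k\lambda^{r-1}\le1$.*

### 4.3 Pricing under One-Round Collection

**Theorem 4.5.** *Under Assumptions A and B,*

$$
\mathcal R_{\rm one}\asymp N^{-s/(2s+p+q)}\quad\text{if }s>q/2,\qquad
\mathcal R_{\rm one}\approx\mathfrak r(q-2s)\quad\text{if }s<q/2 .
$$

*If $s=q/2$, then $\mathcal R_{\rm one}=N^{-s/(p+2q)+o(1)}$. Oblivious queries attain all these rates.*

**Remark.** Letting a one-round mechanism see the rating factors and claims does not improve these rates. The useful question to ask depends on $f$, which must first be learned.

### 4.4 Pricing under Interactive Collection

> **Algorithm 1: Two-Round Training Process** (for $s>q$)
>
> **Insurer input:** $\{X_i,Y_i\}_{i=1}^n$. Take $\delta\asymp N^{-1/(2s+p)}$ and $k=\delta^{-q}$.
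>
> **Round 1.** From oblivious reports, the TTP computes weights $w$ by Lemma 4.2 with target $T$. From separate batches it computes a coarser pilot fit $\hat\mu$.
>
> **Round 2.** New policyholders report $(Y-\hat\mu(X,D))\,w(X,D)$ with noise. Others report the average of $\varphi(x)\hat\mu(x,D)$ over an assigned window, with noise.
>
> **TTP output:** the piecewise polynomial whose coefficients are the estimates of $T(\hat\mu)+\langle\mu-\hat\mu,w\rangle$.

**Theorem 4.6.** *Under Assumptions A and B,*

$$
\mathcal R_{\rm int}\asymp N^{-s/(2s+p)}\quad\text{if }s>q,\qquad
\mathcal R_{\rm int}\approx\mathfrak r\big(\min\{q,\,2q-2s\}\big)\quad\text{if }s<q .
$$

*If $s=q$, then $\mathcal R_{\rm int}=N^{-s/(p+2q)+o(1)}$. Algorithm 1 attains the first rate, and all the rates are attained by questioning each policyholder at most once.*

**Remark.** Even with true attributes the error is at least of order $n^{-s/(2s+p)}$, because $\mu$ may be independent of $d$ (Stone, 1982). For $s>q$ and fixed $\epsilon$, privacy therefore costs only a constant factor. To reach accuracy $\alpha$ in this regime, a one-round scheme needs a portfolio larger by a factor of order $\alpha^{-q/s}$.

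**Remark.** The upper bounds also hold if $\pi$ is replaced by a known bounded reference density, since $\tau_J$ is then known. The lower bounds hold even when both marginals of $(X,D)$ are known to be uniform.

## 5 Conclusion

For a continuous protected attribute, the way reports are collected changes the attainable accuracy of the premium. If the claim surface is smooth enough, a second round removes the dimension of the attribute from the rate. If it is rough, that dimension counts twice under every protocol.

We have not treated unknown smoothness, unbounded claims, or designs known to be smooth. At the two thresholds, the subpolynomial factor remains open.

## References

- Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.*
- Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA.*
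- Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA.*
- Issartel, Y. (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.
- Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS.*
- Kormos, M. and van der Vaart, A. (2026). Private rate-double-robust inference. arXiv:2606.20427.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Lindholm, M., Richman, R., Tsanakas, A. and Wüthrich, M. (2022). Discrimination-free insurance pricing. *ASTIN Bulletin.*
- Mozannar, H., Ohannessian, M. and Srebro, N. (2020). Fair learning with private demographic data. *ICML.*
- Newey, W. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory.*
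- Pope, D. and Sydnor, J. (2011). Implementing anti-discrimination policies in statistical profiling models. *AEJ: Economic Policy.*
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Wilhelmsen, D. (1974). A Markov inequality in several dimensions. *J. Approx. Theory.*
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhang, T., Liu, S. and Shi, P. (2025). Discrimination-free insurance pricing with privatized sensitive attributes. arXiv:2504.11775.

## A Deferred Proofs

### A.1 Lemma 4.1 Proof

A policyholder reports $(g(X,Y,D)\mathbf 1\{D\in J\})_J$ with independent Laplace noise of scale $2/\epsilon$ in each coordinate. Changing $D$ moves this vector by at most $2$ in the $1$-norm, so the report is $\epsilon$-private.

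Let $n'=\lfloor n/\kappa\rfloor$. Sum the reports with $X\in I$ and multiply by $k/(n'\delta^p)$. The result is unbiased. Each summand vanishes outside an event of probability at most $b\delta^p$. On that event, its second-moment matrix is at most $C\epsilon^{-2}\mathrm{Id}$ and its coordinates are subexponential with scale $C/\epsilon$. This gives the covariance bound, and Bernstein's inequality gives

$$
\|e_J\|_{L^m}\le C\sigma\big(\sqrt m+m/\sqrt{n'\delta^p}\big)\le Cm\sigma .
$$

If $g=g_1g_2$, the policyholder uses $g_2$ alone and the TTP multiplies the report by $g_1(X,Y)$. Averaging the reports over the whole batch proves the last claim. ∎

### A.2 Lemma 4.2 Proof

If $T'=0$, replace $\tau_J$ by $0$. Estimate $G_J$ and project the estimate, in Frobenius norm, onto the symmetric matrices with spectrum in $[a,b]$. Call the result $\hat G_J$, and put $F_J=\mathrm{Id}-G_J\hat G_J^{-1}$. Then $\|F_J\|\le C$, and $\mathbb E\|F_J\|^{2R}\le C\sigma^{2R}$ for fixed $R$.

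Take $R=\lceil1/\eta\rceil+1$ and repeat the following step $R$ times with fresh batches. Estimate the imbalance $\Delta_J=B_J(w)-\tau_J$, with error $e_J$, and update

$$
w\leftarrow w-\sum_J\phi_J^\top\hat G_J^{-1}(\Delta_J+e_J).
$$

We have $|\Delta_J|\le C(1+\|w\|_\infty)$. Lemma 4.1 with $m=\ell$ bounds the conditional root mean square of $\max_J|e_J|$ by $C\sigma\ell(1+\|w\|_\infty)$. Hence $\mathbb E\|w\|_\infty^2\le CW^2$ at every step.

One update changes $\Delta_J$ to $F_J\Delta_J-G_J\hat G_J^{-1}e_J$. Therefore

$$
\langle g,w'\rangle-T'(g)=\frac1k\sum_Jg_J^\top F_J^R\Delta_J^{(0)}-\sum_{t=1}^R\frac1k\sum_Jg_J^\top F_J^{R-t}G_J\hat G_J^{-1}e_J^{(t)} .
$$

The first term has second moment at most $CW^2\|g\|_2^2\sigma^{2R}$, and $\sigma^{2R}\le\sigma^2/k$. Each of the other $R$ terms has second moment at most $CW^2\|g\|_2^2\sigma^2/k$, by the conditional covariance bound.

If we start from $w=0$, every iterate lies in $\mathcal V_k$ and $B_J(w)=G_Jw_J$. A fresh oblivious estimate of $G_J$ then supplies the required estimate of $B_J(w)$. All these estimates can be collected in advance. ∎

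### A.3 Lemma 4.3 Proof

**Step 1: approximate the increment.** Work on one cell with the basis of $\mathcal V_k^+$, chosen so that its first $m_0$ elements span $\mathcal V_k$ there. Let $G_0$ be the leading $m_0\times m_0$ block of $G$. The coefficient vector of $\Pi_k^+\mu-\Pi_k\mu$ is

$$
(G^{-1}-G_0^{-1}\oplus0)B(\mu)=H(G)E(G)B(\mu),
$$

where

$$
H(G)=\frac{G^{-1}}{\det G_0},\qquad E(G)=(\det G_0)\,\mathrm{Id}-G\,(\operatorname{adj}G_0\oplus0).
$$

The matrix $E(G)$ is a polynomial of degree $m_0$, and $E(G)Gv=0$ whenever $v$ represents an element of $\mathcal V_k$. By (2), $|E(G)B(\mu)|\le C\delta^s$.

Write $G=\frac{a+b}2\mathrm{Id}+\frac{b-a}2S$, so that $\|S\|\le1$, and define

$$
G(z)=\frac{b-a}{4\rho}\big((1+z^2)\mathrm{Id}+2zS\big).
$$

Then $G(\rho)=G$. Since $1+z^2+2z\cos t=(1+ze^{it})(1+ze^{-it})$, the matrices $G(z)$ and $G_0(z)$ have inverses of norm at most $C(1-|z|)^{-2}$ for $|z|<1$.

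Expand $H(G(z))=\sum_jH_jz^j$. Every factor $S$ carries a factor $z$, so $H_j$ is a polynomial of degree at most $j$ in $G$. Cauchy's estimate on $|z|=1-1/(j+2)$ gives $\|H_j\|\le C(j+1)^C$. Thus $H^{(r)}=\sum_{j\le r}H_j\rho^j$ is within $C(r+1)^C\rho^r$ of $H$.

Set $w_J=(H^{(r)}(G_J)E(G_J))^\top\tau_J$. The orthogonality and the bias bound follow from the two properties of $E$.

**Step 2: estimate the polynomial.** We have $w_J=\mathsf P(\vartheta_J)$, where $\vartheta_J=(G_J,\tau_J)$ and $\mathsf P$ has degree at most $R=r+m_0+1$. Also $|\mathsf P|\le C$ on the fixed convex body $\{a\,\mathrm{Id}\preceq G\preceq b\,\mathrm{Id},\ |\tau|\le C\}$.

On a fixed convex body, every polynomial of degree $R$ satisfies $\sup|\nabla\mathsf P|\le CR^2\sup|\mathsf P|$ (Wilhelmsen, 1974). Hence the tensor $\nabla^j\mathsf P(\vartheta_J)$ has Frobenius norm at most $C(CR^2)^j$.

Take $R$ independent estimates $\vartheta_J+e_J^{(t)}$. Let $\hat w_J$ be the symmetric multi-affine polarization of $\mathsf P$ evaluated at these estimates. Expanding around $\vartheta_J$ gives

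$$
\hat w_J=\sum_{\mathcal T\subset\{1,\dots,R\}}\frac{(R-|\mathcal T|)!}{R!}\,\nabla^{|\mathcal T|}\mathsf P(\vartheta_J)\big[e_J^{(t)}:t\in\mathcal T\big].
$$

The empty set contributes $w_J$. The other terms have mean zero and are orthogonal for distinct $\mathcal T$. A tensor product of $j$ independent error vectors has covariance at most $(C\sigma^2)^j\mathrm{Id}$. For fixed vectors $c_J$, therefore,

$$
\operatorname{Var}\sum_Jc_J^\top\hat w_J\le C\sum_J|c_J|^2\sum_{j=1}^R(CR^4\sigma^2)^j .
$$

Taking $c_J=B_J(g)/k$ proves the variance bound.

Independence also gives $\|\hat w_J\|_{L^m}\le C\sum_{j=0}^R(CR^2m\sigma)^j$. Take $m=\ell$ and use $k^{1/\ell}\le e$ to bound $\mathbb E\max_J|\hat w_J|^2$ by $C\Omega^2$. ∎

### A.4 Lemma 4.4 Proof

**Step 1: construct the portfolios.** Divide the cube into cells $I\times J$ of side $\delta$, with coordinates $(\bar x,\bar d)$ rescaled to the unit cube. For a small constant $c_0$, put

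$$
\chi=\Big(\mathbf 1\{\bar x_1<c_0\}-\tfrac{c_0}{1-c_0}\mathbf 1\{\bar x_1\ge c_0\}\Big)\Big(\mathbf 1\{\bar d_1<c_0\}-2c_0\mathbf 1\{\bar d_1\ge\tfrac12\}\Big).
$$

Let $0\le\Phi\le1$ be a nonzero smooth function supported in the interior of the part of the cell where $\bar x_1<c_0$ and $\bar d_1<c_0$. Let $\Phi'$ be its translate by $c_0$ in $\bar d_1$.

Each cell has parameters $V\in[a,b]$ and $|A|\le u=c\delta^s$. On that cell set

$$
f=1+(V-1)\chi,\qquad \mu=\frac12+\frac AV\Phi-A\Phi',\qquad Y\sim\mathrm{Bernoulli}(\mu).
$$

For small $c_0$ and $c$, this distribution belongs to $\mathcal P$. The marginal of $D$ is uniform, and $(X,Y)$ is uniform on $[0,1]^p\times\{0,1\}$ for all parameter values. Given $(X,Y)$, the density of $D$ is

$$
1+(V-1)\chi+2(2Y-1)A(\Phi-\Phi'). \tag{3}
$$

On window $I$,

$$
h^*=\frac12+\Psi_I\int\Phi\,\mathrm d\bar d,\qquad \Psi_I=\frac1k\sum_JA_J\Big(\frac1{V_J}-1\Big).
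$$

**Step 2: reduce to testing.** Let $P_r$ be the Legendre polynomial of degree $r$. For $|t|\le1/2$, draw the parameters of the cells in a window independently as follows.

- Draw $(\xi,\zeta)\in[-1,1]^2$ with density $\frac14(1+t\xi P_r(\zeta))$.
- Independently draw a standard normal $Z$ conditioned on $|Z|\le\ell$.
- Set $A=u\xi$ and $V=\bar v+\Delta\zeta+\ell^{-3}Z$, where $[\bar v-\Delta,\bar v+\Delta]=[a+\ell^{-2},b-\ell^{-2}]$. If $r=0$, replace $a$ here by $1$.

Then $\Psi_I$ has standard deviation at most $Cu/\sqrt k$ and mean $tug_r/3$, where $g_r=\frac12\mathbb E_Z\int_{-1}^1P_r(\zeta)(V^{-1}-1)\,\mathrm d\zeta$. We have $|g_0|\ge c$. For $r\ge1$, Rodrigues' formula gives

$$
g_r=\frac{(-1)^r}2\,\mathbb E_Z\int_{-1}^1\Big(\frac{\Delta(1-\zeta^2)}{2V}\Big)^r\frac{\mathrm d\zeta}V .
$$

At $\zeta=-\rho$ the bracket equals $\rho+O(\ell^{-2})$. Integrating over $|\zeta+\rho|\le c/r$ shows that $|g_r|\ge c\rho^r/(r+1)$. In particular $\sqrt k\,|g_r|\to\infty$.

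Give each window an independent uniform value $t=\pm1/2$. Projecting $\hat h-\frac12$ onto $\int\Phi\,\mathrm d\bar d$ gives numbers $\hat\Psi_I$ with

$$
\|\hat h-h^*\|^2\ge c\,\delta^p\sum_I(\hat\Psi_I-\Psi_I)^2 .
$$

Fix $I$, and condition on the public information and on the parameters of the other windows. With probability at least $3/4$, the window contains at most $4n\delta^p$ policyholders. Assume this event, and let $\mathbb M_t$ be the law of the transcript under the prior with parameter $t$.

It suffices to prove $\mathrm{TV}(\mathbb M_{1/2},\mathbb M_{-1/2})\le1/4$. Indeed, any guess of the sign of $t$ then fails with probability at least $\frac34\cdot\frac38$. By Chebyshev's inequality, $|\hat\Psi_I-\Psi_I|\ge u|g_r|/12$ with probability at least $9/32-o(1)$. Summing over windows gives the lemma.

**Step 3: express the likelihood.** Let $\beta=(V_J-1,A_J)_J\in\mathbb R^{2k}$, and let $\mathbb P_0$ be the law of the transcript at $\beta=0$. By (3) and the factorization in Section 3.2, the likelihood ratio is

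$$
\mathcal L(\beta)=\prod_{i:X_i\in I}(1+v_i^\top\beta),
$$

where $v_i$ depends on the transcript.

Each entry of $v_i$ integrates one perturbation in (3) against $Q_i/\int Q_i\,\mathrm dd$. That ratio is within $2\epsilon$ of $1$. The perturbation has integral zero and $L^1$ norm at most $4c_0/k$. Hence

$$
\|v_i\|_\infty\le8c_0\epsilon/k,\qquad \sum_i\|v_i\|_\infty^2\le\lambda .
$$

Choose $c_0$ so small that $|v_i^\top\beta|\le\min(1/2,1/c_1)$ whenever $\|\beta\|_1\le(b+5)k$. Here $c_1$ is the absolute constant of Step 6. The polynomial identity $\int\mathcal L(\beta)\,\mathrm d\mathbb P_0=1$ holds on an open set, and therefore for all $\beta$.

Identify $\mathbb M_t$ with its density $\mathbb E_t\mathcal L$. Differentiate the prior in $t$. In the term belonging to cell $J$, integrate by parts $m\in\{0,1\}$ times in $\xi_J$ and $j\in\{r-1,r\}$ times in $\zeta_J$, with $j\ge0$. There are no boundary terms, and

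$$
\dot{\mathbb M}_t=u^m\Delta^j\,\mathbb E_t\sum_J\omega_J\,\partial_{A_J}^m\partial_{V_J}^j\mathcal L, \tag{4}
$$

where

$$
\omega_J=\frac{\xi_J^{1-m}\big((1-\xi_J^2)/2\big)^m}{1+t\xi_JP_r(\zeta_J)}\cdot\frac{(-1)^j}{2^rr!}\,\frac{\mathrm d^{r-j}}{\mathrm d\zeta^{r-j}}(\zeta^2-1)^r\Big|_{\zeta_J}.
$$

We have $|\omega_J|\le2/j!$, and $\mathbb E_t\omega_J=0$ when $j=r-1$. It remains to bound $\|\dot{\mathbb M}_t\|_1$ in $L^1(\mathbb P_0)$, uniformly in $t$.

**Step 4: case 1.** Let $\alpha$ be a complex vector supported on the two coordinates of one cell, each of modulus $\lambda^{-1/2}\le k$. Comparing the factors one at a time gives

$$
|\mathcal L(\beta+\alpha)|\le\mathcal L(\beta+\operatorname{Re}\alpha)\exp\Big\{2\sum_i(v_i^\top\operatorname{Im}\alpha)^2\Big\}\le e^8\mathcal L(\beta+\operatorname{Re}\alpha).
$$

The right side integrates to $e^8$. Cauchy's formula yields

$$
\|\partial_{A_J}^m\partial_{V_J}^j\mathcal L\|_1\le e^8j!\,\lambda^{(m+j)/2}\qquad(m\in\{0,1\},\ j\ge0). \tag{5}
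$$

Taking $m=1$ and $j=r$ in (4) gives $\|\dot{\mathbb M}_t\|_1\le C^{r+1}uk\lambda^{(r+1)/2}$. This proves case 1.

**Step 5: case 2.** Take $m=1$ and $j=r-1$, and put $S_J=\partial_{A_J}\partial_{V_J}^{r-1}\mathcal L$. By Cauchy–Schwarz,

$$
\|\dot{\mathbb M}_t\|_1^2\le u^2\Delta^{2r-2}\sum_{J,J'}\mathbb E_t[\omega_J\omega_{J'}\Gamma_{JJ'}(\beta)],\qquad
\Gamma_{JJ'}=\int\frac{S_JS_{J'}}{\mathcal L}\,\mathrm d\mathbb P_0 .
$$

In a one-round protocol, the $v_i$ are independent and centered under $\mathbb P_0$. Hence

$$
\int\frac{\mathcal L(\beta+\alpha)\mathcal L(\beta+\alpha')}{\mathcal L(\beta)}\,\mathrm d\mathbb P_0
=\prod_i\Big(1+\int\frac{(v_i^\top\alpha)(v_i^\top\alpha')}{1+v_i^\top\beta}\,\mathrm d\mathbb P_0\Big).
$$

For $\alpha,\alpha'$ as in Step 4, supported on $J,J'$, the right side has modulus at most $e^8$. It remains analytic, with the same bound, when the coordinates of $\beta$ in these two cells range over complex discs of radius $k$. Cauchy's formula gives

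$$
|\Gamma_{JJ'}|\le e^8(r-1)!^2\lambda^r .
$$

A second application shows that the mixed derivatives in $\beta_J$ and $\beta_{J'}$ are smaller than this bound by a factor $C/k^2$.

For $J\ne J'$, the weights $\omega_J,\omega_{J'}$ are independent and centered. We may therefore replace $\Gamma_{JJ'}$ by its double difference relative to $\beta_J=0$ and $\beta_{J'}=0$. Each off-diagonal term is then at most $C\lambda^r/k^2$, and each diagonal term is at most $C\lambda^r$. Thus $\|\dot{\mathbb M}_t\|_1^2\le C^ru^2k\lambda^r$, which proves case 2.

**Step 6: case 3, making the posterior Gaussian.** Take $m=0$ and $j=r$ in (4), and integrate by parts $r$ times in $Z_J$. By (5), the boundary terms have total norm at most $k(C\ell)^{Cr}e^{-\ell^2/2}=o(1)$. With $\mathrm{He}_r$ the monic Hermite polynomial, we obtain

$$
\|\dot{\mathbb M}_t\|_1\le(\Delta\ell^3)^r\,\mathbb E\big|\mathbb E[U\mid z,\xi,\zeta]\big|+o(1),\qquad U=\sum_J\omega_J\mathrm{He}_r(Z_J). \tag{6}
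$$

Fix $(\xi,\zeta)$ from now on. Revealing further variables can only increase the right side of (6).

Choose a smooth odd $2\pi$-periodic function that equals $x$ on $[-1,1]$. Write it as $\sum_{\nu\ge1}a_\nu\sin\nu x$. Put $c_1=\sqrt e\sum_\nu|a_\nu|$ and $\varpi_\nu=\sqrt e\,|a_\nu|/c_1$. The probabilities $\varpi_\nu$ decay faster than any power of $\nu$. With $\mathsf n$ the standard normal density, for $|x|\le1/c_1$ we have

$$
1+x=\sum_\nu\varpi_\nu\int\big(1+\operatorname{sgn}(a_\nu)\sin y\big)\,\mathsf n(y-c_1\nu x)\,\mathrm dy. \tag{7}
$$

Given $z$ and $\beta$, draw $(\nu_i,y_i)$ independently, with density equal to the integrand of (7) at $x_i=v_i^\top\beta$ divided by $1+x_i$. Let $\mathcal Z$ be the transcript together with these variables. As a function of $Z$, its likelihood is proportional to $\prod_i\mathsf n(y_i-c_1\nu_ix_i)$, and each $x_i$ is affine in $Z$.

The posterior of $Z$ is therefore a Gaussian measure $\gamma=\mathcal N(\bar z,\mathrm{Id}-M)$ conditioned on $K=[-\ell,\ell]^k$, where

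$$
M=\mathrm{Id}-(\mathrm{Id}+\mathsf H)^{-1},\qquad \mathsf H=c_1^2\sum_i\nu_i^2\,\nabla_Zx_i\,\nabla_Zx_i^\top .
$$

In particular $0\preceq M\preceq\mathrm{Id}$ and $M\preceq\mathsf H$.

Let $\mathcal G$ be the event that $\sum_i\nu_i^2\le Cn\delta^p$ and that $K/2$ has posterior probability at least $1/2$. Given $z$ and $\beta$, the $\nu_i$ are independent and $\mathbb P(\nu_i=\nu)\le4\varpi_\nu$. Rosenthal's inequality with a large fixed moment controls their sum, since $n\delta^p\ge N^c$. Markov's inequality and the Gaussian tail control the second condition. Thus $\mathbb P(\mathcal G^c)\le N^{-10}$. On $\mathcal G$,

$$
\max_JM_{JJ}\le\lambda_1:=C\ell^{-6}\lambda .
$$

We next remove the conditioning on $K$. Let $F$ be the normal distribution function and write $\gamma(K/2)=F(v)$. The covariance of $\gamma$ is at most $\mathrm{Id}$, so Gaussian isoperimetry gives $\gamma(K)\ge F(v+\ell/2)$. On $\mathcal G$ this implies $F(v+\ell/2)\le2F(v)$.

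The ratio $F(v+\ell/2)/F(v)$ decreases in $v$ and exceeds $2$ at $v=-\ell/4$. Hence $v>-\ell/4$. It follows that $\gamma(K^c)\le e^{-\ell^2/32}$, and therefore $\bar z\in K$.

Let $\mathsf Q$ be a nonconstant product of Hermite polynomials in at most two distinct coordinates, of total degree at most $2r$. On $\mathcal G$, both $\sup_K|\mathsf Q|$ and $\|\mathsf Q\|_{L^2(\gamma)}$ are at most $(C\ell)^{2r}=N^{o(1)}$. Under the untruncated prior, $\mathsf Q$ has mean zero. Consequently, for large $N$,

$$
\big|\mathbb E[\mathsf Q\mid\mathcal Z]-\gamma(\mathsf Q)\big|\le N^{-9}\ \text{ on }\mathcal G,\qquad
\big|\mathbb E[\mathbf 1_{\mathcal G}\gamma(\mathsf Q)]\big|\le N^{-9}. \tag{8}
$$

**Step 7: case 3, the second moment.** Put $y_J^{(j)}=\gamma(\mathrm{He}_j(Z_J))/j!$. We have

$$
\gamma\big(e^{w^\top Z-|w|^2/2}\big)=e^{w^\top\bar z-w^\top Mw/2}.
$$

Take $w=\alpha\mathbf e_J+\alpha'\mathbf e_{J'}$ and compare the coefficients of $(\alpha\alpha')^j$. By (8), for $1\le j\le r$ and all $J,J'$, including $J=J'$,

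$$
\Big|\mathbb E\,\mathbf 1_{\mathcal G}\sum_{i=0}^j\frac{(-M_{JJ'})^i}{i!}\,y_J^{(j-i)}y_{J'}^{(j-i)}\Big|\le N^{-9}. \tag{9}
$$

The hypotheses give $(2\lambda_1)^j\ge N^{-2}$ for $j\le r$. Also $\sum_{i\ge1}2^{-i}/i!<0.65$. Taking $J=J'$ in (9) and arguing by induction yields

$$
\mathbb E\,\mathbf 1_{\mathcal G}\big(y_J^{(j)}\big)^2\le(2\lambda_1)^j .
$$

By Schur's inequality for positive semidefinite matrices, the entrywise power $(M_{JJ'}^i)$ has operator norm at most $\lambda_1^{i-1}$ on $\mathcal G$, for $i\ge1$. Multiply the expectation in (9), with $j=r$, by $r!^2\omega_J\omega_{J'}$ and sum over $J,J'$. The term $i=0$ is $\gamma(U)^2$. Hence

$$
\mathbb E\,\mathbf 1_{\mathcal G}\gamma(U)^2\le4k\sum_{i=1}^r\frac{\lambda_1^{i-1}(2\lambda_1)^{r-i}}{i!}+4k^2N^{-9}\le Ck(2\lambda_1)^{r-1}.
$$

Combining this with (6), (8) and the bound on $\mathbb P(\mathcal G^c)$ gives

$$
\|\dot{\mathbb M}_t\|_1\le C^r\ell^3\sqrt k\,\lambda^{(r-1)/2}+o(1).
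$$

This proves case 3. ∎

### A.5 Theorem 4.5 Proof

Let $h_\delta(x)=\int\Pi_k\mu(x,d)\pi(d)\,\mathrm dd$ with $k=\delta^{-q}$, defined window by window. By (2), $\|h_\delta-h^*\|_\infty\le C\delta^s$.

**Step 1: the case $s>q/2$.** Take $\delta\asymp N^{-1/(2s+p+q)}$, $k=\delta^{-q}$, and a bounded number of batches. Then $\sigma^2\asymp\delta^{2s-q}$ is polynomially small.

Lemma 4.2, started from zero, gives $w\in\mathcal V_k$. The quantity $\langle\mu,w\rangle=\langle\Pi_k\mu,w\rangle$ differs from $T(\Pi_k\mu)$ by at most $C\sigma^2/k$ in mean square. Estimate it by $k^{-1}\sum_Jw_J^\top\hat B_J(\mu)$ from fresh oblivious batches, which adds at most $C\sigma^2/k$. Since $\sigma^2/k\asymp\delta^{2s}$, the risk is $O(\delta^s)$.

For the lower bound, use case 2 of Lemma 4.4 with $r=1$ and $\delta$ a small multiple of $N^{-1/(2s+p+q)}$. This argument also applies when $s=q/2$.

**Step 2: a multiscale scheme.** This step will also be used for Theorem 4.6. Fix $\theta>0$ and $\eta\in(0,1)$, and put

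$$
\delta_*=N^{-1/(p+2q)},\qquad E_0=\frac{2\sqrt{s\theta\Lambda\ell}}{p+2q},\qquad E=(1-\eta)E_0,\qquad \alpha=\delta_*^se^{-E}.
$$

Let $\delta$ run through the dyadic numbers in $(\alpha^{1/s},1]$. Then

$$
h^*=h_1+\sum_\delta(h_{\delta/2}-h_\delta)+O(\alpha).
$$

The procedure of Step 1, with $\delta=k=1$, estimates $h_1$ with mean squared error $N^{-1+o(1)}$. This is $o(\alpha^2)$ when $s<q$.

The coefficients of each increment are $T(\Pi_k^+\mu-\Pi_k\mu)$. Write $\delta=\delta_*e^{-t}$ and apply Lemma 4.3 with $r=\lceil(E-st)/\Lambda\rceil$. The total bias is at most $\ell^C\alpha$, and $\kappa\le\ell^3$ batches suffice. At every level $\delta\ge\delta_*N^{-o(1)}$.

We have $\sigma\ell^4\le\ell^6e^{(p+2q)t/2}$. If this is at most $1$, then $\Omega\le C\ell$. Otherwise $-C\log\ell\le t\le E/s$, so $r=O(\sqrt\ell)$ and

$$
\log\Omega^2\le\frac{(p+2q)\,t(E-st)}{\Lambda}+o(\ell)\le\frac{(p+2q)E^2}{4s\Lambda}+o(\ell).
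$$

In both cases,

$$
\Omega^2\le\delta_*^{-(1-\eta)\theta}N^{o(1)}. \tag{10}
$$

It remains to estimate each $\langle\mu,w\rangle$ with mean squared error at most $\alpha^2$. The total risk is then at most $\ell^C\alpha$. Since $\eta$ is arbitrary, this gives the upper bound $\mathfrak r(\theta)e^{o(\sqrt\ell)}$.

**Step 3: the upper bound for $s<q/2$.** Set $\theta=q-2s$ and use $k^{-1}\sum_J\hat w_J^\top\hat B_J(\mu)$, with fresh batches for $\hat B_J(\mu)$. This is unbiased for $\langle\mu,w\rangle$. By Lemmas 4.1 and 4.3, its variance is at most

$$
\frac{N^{o(1)}\Omega^2}{N\delta^{p+q}}\le N^{o(1)}\Omega^2\delta_*^{q}\le N^{o(1)}\delta_*^{2s+\eta\theta}=o(\alpha^2).
$$

**Step 4: the lower bound for $s<q/2$.** For general $\theta>0$, choose $\delta=\delta_*e^{-t}$ with $1/\delta$ an integer, and an integer $r$, so that both $st$ and $\Lambda r$ equal $(1+\eta)E_0/2+O(1)$. Then

$$
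\lambda^r=\delta_*^{(1+\eta)^2\theta}N^{o(1)},\qquad \delta^s\rho^r\asymp\delta_*^se^{-(1+\eta)E_0}.
$$

Up to factors $N^{o(1)}$, the three quantities that Lemma 4.4 requires to be at most $1$ are

$$
\lambda^r\delta_*^{-(2q-2s)},\qquad \lambda^r\delta_*^{-(q-2s)},\qquad \lambda^r\delta_*^{-q}. \tag{11}
$$

With $\theta=q-2s$, the second tends to zero. Case 2 applies, and letting $\eta\downarrow0$ gives the lower bound.

**Step 5: the threshold.** The upper bounds use smoothness only through (2). That inequality remains true when its exponent is decreased and the spaces are kept fixed. For $s=q/2$, apply Steps 2 and 3 with $s'<s$ and let $s'\uparrow s$. Step 1 gives the matching lower bound. ∎

### A.6 Theorem 4.6 Proof

**Step 1: the case $s>q$.** Take $\delta\asymp N^{-1/(2s+p)}$, $k=\delta^{-q}$, and a bounded number of batches. Then $N\delta^p\asymp\delta^{-2s}$, and $\sigma_k^2\asymp\delta^{2(s-q)}$ is polynomially small. Lemma 4.2, started from zero, gives $w\in\mathcal V_k$ in the first round.

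For the pilot, use $k_0\asymp\delta^{-qs/(s+q)}$ cells and separate oblivious batches. On each cell, form $\hat G_J^{-1}\hat B_J(\mu)$, with $\hat G_J$ projected as in A.2. Project this vector onto a fixed ball containing the true coefficients. The resulting $\hat\mu\in\mathcal V_{k_0}\subset\mathcal V_k$ is bounded, and

$$
\mathbb E\|\Pi_k\mu-\hat\mu\|_2^2\le C\big(k_0^{-2s/q}+\sigma_{k_0}^2\big)\le C\delta^{2s^2/(s+q)} .
$$

In the second round, estimate $\langle\mu-\hat\mu,w\rangle$ by Lemma 4.1 with a single cell and $g$ proportional to $(y-\hat\mu)w$. To estimate $T(\hat\mu)$, assign $\asymp n\delta^p$ further policyholders to each window, regardless of their rating factors. Each reports $\delta^{-p}\int_I\varphi(x)\hat\mu(x,D)\,\mathrm dx$ with Laplace noise.

The two estimates have expected conditional variance at most $C/(N\delta^p)$. Their sum has conditional mean

$$
T(\Pi_k\mu)+\big[\langle g,w\rangle-T(g)\big],\qquad g=\Pi_k\mu-\hat\mu .
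$$

Since $g$ is independent of $w$, Lemma 4.2 bounds the second moment of the bracket by

$$
\frac{C\,\delta^{2s^2/(s+q)-q}}{N\delta^p}.
$$

The exponent in the numerator is $(2s+q)(s-q)/(s+q)>0$. The risk is therefore $O(\delta^s)$.

For the lower bound, use case 1 of Lemma 4.4 with $r=0$ and $\delta$ a small multiple of $N^{-1/(2s+p)}$. This also applies when $s=q$.

**Step 2: the upper bound for $s<q$.** Use the scheme of A.5, Step 2, with $\theta=\min(q,2q-2s)$. Fix one level, so that $k=\delta^{-q}$ and $\sigma_k\le N^{o(1)}$. We reduce the effect of the noise in $\hat w$ by calibrating it on successively coarser partitions.

Fix a small $\eta'>0$. Set $k_0=k$, and let $k_j$ be the largest power of $2^q$ not exceeding $\max(1,k_{j-1}N^{-2\eta'})$. Stop at the first $m\ge1$ with $k_m=1$. Then $m$ is bounded, and $\sigma_{k_j}\le N^{-\eta'}$ for $1\le j\le m$.

Starting from $w_0=\hat w$, obtain $w_j$ from $w_{j-1}$ by Lemma 4.2 on $\mathcal V_{k_j}$ with target $0$. Then $\mathbb E\|w_j\|_\infty^2\le C\Omega^2$. Finally, estimate $\langle\mu,w_m\rangle$ by a single-cell query.

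Write $\mu_j=\Pi_{k_j}\mu$ for $j\le m$, and set $\mu_{m+1}=0$ and $k_{m+1}=1$. Since $w_j-w_{j-1}\in\mathcal V_{k_j}$, we have $\langle\mu-\mu_j,w_j\rangle=\langle\mu-\mu_j,w_{j-1}\rangle$. Telescoping gives

$$
\langle\mu,w_m\rangle=\langle\mu-\mu_1,\hat w\rangle+\sum_{j=1}^m\langle\mu_j-\mu_{j+1},w_j\rangle .
$$

The first term has mean $\langle\mu,w\rangle$, because $w$ is orthogonal to $\mathcal V_k$. Apply Lemma 4.3 to its variance and Lemma 4.2 to the remaining terms, using (2) in both. Including the final query, the mean squared error is at most

$$
\frac{N^{o(1)}\Omega^2}{N\delta^p}\Big(1+\sum_{j=0}^mk_j\,k_{j+1}^{-2s/q}\Big)
\le\frac{N^{4\eta'+o(1)}\,\Omega^2}{N\delta^{p+(q-2s)_+}} .
$$

Here we used $k_j/k_{j+1}\le CN^{2\eta'}$ and $s<q$.

Since $2q-(q-2s)_+=2s+\theta$, inequality (10) bounds the last expression by $N^{4\eta'+o(1)}\delta_*^{2s+\eta\theta}$. For small enough $\eta'$, this is $o(\alpha^2)$, as required.

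**Step 3: the lower bound for $s<q$.** Use the parameters of A.5, Step 4, with $\theta=\min(q,2q-2s)$.

If $q/2\le s<q$, the first quantity in (11) tends to zero, so case 1 of Lemma 4.4 applies. If $s<q/2$, the third tends to zero. Moreover $1/N\le\lambda^r\le1$ for small $\eta$, because $(1+\eta)^2q<p+2q$. Case 3 therefore applies. In both cases, letting $\eta\downarrow0$ gives the lower bound $\mathfrak r(\theta)e^{-o(\sqrt\ell)}$.

**Step 4: the threshold.** For $s=q$, apply Step 2 with $s'<s$ and let $s'\uparrow s$, as in A.5. Step 1 gives the matching lower bound. ∎
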